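# The Price of Continuity: Limits of Nonconvex Penalization in High-Dimensional Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether an estimator can be sparse, unbiased and continuous when there are more variables than observations. For every standardized $n\times p$ design in general position with $p>n\ge 3$, we prove that no Bernstein, SCAD or MCP penalty yields such an estimator, whichever stationary points are selected. We determine the least bias that is compatible with continuity. We then show that the obstruction extends beyond penalization. For a Gaussian design, consider any continuous estimator that fits large responses with at most $n$ variables. It can recover all strong $k$-sparse signals only if $k\lesssim n\log\log(p/n)/\log(p/n)$. This is the sparsity level of the lasso up to an iterated logarithm, whereas best subset selection reaches $k=n/2$. More generally, we bound the number of additional variables that continuity requires, and the bound is sharp up to a constant for $k\ge n/\sqrt{\log(p/n)}$.

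## 1 Introduction

Nonconvex penalties were introduced to combine the merits of two classical methods. Best subset selection does not shrink large coefficients, but it is unstable (Breiman, 1996). The lasso (Tibshirani, 1996) depends continuously on the data, but it is biased. Fan and Li (2001) therefore asked for an estimator with three properties: *sparsity*, *unbiasedness* and *continuity*.

These criteria led to SCAD, to MCP (C.-H. Zhang, 2010), and to the penalty families of Mazumder et al. (2011). Z. Zhang (2013, 2015) unified many further examples through Bernstein functions. He showed that they bridge the $\ell_0$ and $\ell_1$ penalties and can meet all three criteria. The criteria are verified there, as usual, on the univariate threshold operator.

When $p>n$, the two classical methods also differ in sample size. Best subset selection recovers every strong $k$-sparse signal from $2k$ observations. The $\ell_1$ method needs order $k\log(p/k)$ observations for every design (Linial and Novik, 2006; Foucart et al., 2010). Concave penalties can reduce this requirement (Wang et al., 2011; Woodworth and Chartrand, 2016; Morita et al., 2026). It is natural to ask whether a continuous sparse estimator can inherit either advantage of subset selection. We give two negative answers.

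The first concerns penalized least squares and holds for every standardized design in general position. A continuous choice of sparse stationary points must stay within a bounded distance of the minimum $\ell_1$-norm solution. It must also retain a fraction $\theta_*(X)$ of the bias of the lasso. We identify $\theta_*(X)$ exactly and show that it is positive whenever $p>n\ge3$. For Bernstein penalties, this means that the drift term of the Lévy–Khintchine formula cannot be discarded.

The second answer is our main result, and it concerns arbitrary estimators on Gaussian designs. Put $L=\log(ep/n)$. Let $K(X,d)$ be the largest sparsity that can be recovered by a continuous estimator which fits large responses with at most $n+d$ variables. For $d\le n/2$ and $n\ge L^3$, we prove that with high probability
$$
d+\frac nL\ \lesssim\ K(X,d)\ \lesssim\ \Big(d+\frac nL\Big)\frac{\log (2L)}{\log(2+dL/n)} .
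$$
The case $d=0$ covers the usual sparse methods. Continuity alone thus forces almost the whole logarithmic gap between the lasso and subset selection.

The closest earlier result is due to C.-H. Zhang (2010). For designs of full column rank, he related continuity of the global minimizer to convexity of the objective. For $p>n$, he and Breheny and Huang (2011) studied convexity on small submodels. The known lower bounds of order $k\log(p/k)$ concern a particular decoder or require quantitative error bounds, such as instance optimality (Cohen et al., 2009; Foucart et al., 2010). Our bound assumes no objective function, no modulus of continuity and no limit on computation.

Section 2 treats penalized least squares, and Section 3 treats arbitrary estimators. Section 4 gives the geometric statement behind the main theorem, and Section 5 concludes. The proofs are in the appendices.

## 2 Nonconvex Penalization with More Variables than Observations

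Let $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ with $p>n$. We assume that $X$ is in *general position*, meaning that any $n$ columns are linearly independent. In this section the columns also have unit length. We write $\|\cdot\|$ for the Euclidean norm, and $a_+$ and $a_-$ for the positive and negative parts of a vector. Consider
$$
F(b)=\frac12\|y-Xb\|^2+\sum_{j=1}^p\Phi(|b_j|),
$$
where the tuning parameters are absorbed in $\Phi$. We assume that
$$
\Phi\in C^1[0,\infty),\qquad \Phi(0)=0,\qquad \Phi'(0)=\lambda>0,\qquad \lim_{s\to\infty}\Phi'(s)=\theta\lambda,\quad 0\le\theta<1. \tag{1}
$$
Thus $\theta$ is the bias on large coefficients as a fraction of that of the lasso. Unbiasedness in the sense of Fan and Li means $\theta=0$.

SCAD and MCP satisfy (1) with $\theta=0$. A nonlinear Bernstein function with $\Phi(0+)=0$ and finite slope at the origin also satisfies (1). It has the form
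$$
\Phi(s)=\theta\lambda s+\int_0^\infty(1-e^{-su})\,\nu(du),
$$
so $\theta\lambda$ is its drift.

### 2.1 Stationary Rules

A vector $b$ is *stationary* for $y$ if the residual $r=y-Xb$ satisfies
$$
x_j^Tr=\operatorname{sgn}(b_j)\Phi'(|b_j|)\ \text{ when } b_j\ne0,\qquad |x_j^Tr|\le\lambda\ \text{ when } b_j=0. \tag{2}
$$
A *sparse stationary rule* is a map $\hat b:\mathbb R^n\to\mathbb R^p$ such that $\hat b(y)$ is stationary for $y$ and $\|\hat b(y)\|_0\le n$ for every $y$.

For a Bernstein penalty, every choice of local minimizers is such a rule. Indeed, a larger support would carry a null vector of $X$, along which $F$ is locally strictly concave.

Let $\mathcal P=\operatorname{conv}\{\pm x_1,\dots,\pm x_p\}$. Suppose first that $\mathcal P$ is simplicial, and identify each facet with the $n\times n$ matrix $Q$ of its vertices. The basis pursuit solution
$$
\mathrm{BP}(y)=\operatorname{argmin}\{\|b\|_1:Xb=y\}
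$$
is then unique. It is Lipschitz in $y$, and on the cone over a facet it expresses $y$ in the vertices of that facet. Define $\theta_*(X)$ as the least $\theta\in[0,1]$ such that
$$
\|(Q^{-1}x)_+\|_1-\theta\,\|(Q^{-1}x)_-\|_1\le1 \tag{3}
$$
for every facet $Q$ and every $x\in\{\pm x_1,\dots,\pm x_p\}$. For $\theta=1$, this is just the inequality that defines the facet. If $\mathcal P$ is not simplicial, put $\theta_*(X)=1$.

**Theorem 1** *Let $\Phi$ satisfy (1).*

*(a) If a sparse stationary rule $\hat b$ is continuous, then $\theta\ge\theta_*(X)$ and*
$$
\sup_{y\in\mathbb R^n}\|\hat b(y)-\mathrm{BP}(y)\|<\infty .
$$

*(b) Conversely, suppose that $\theta\ge\theta_*(X)$ and $\theta\lambda\le\Phi'\le\lambda$. If $\Phi'$ is Lipschitz with constant at most $\frac12\min_Q\sigma_{\min}(Q)^2$, where $Q$ ranges over the facets, then a continuous sparse stationary rule exists.*

A continuous rule therefore recovers exactly the same strong signals as basis pursuit. The next theorem shows that it cannot be unbiased.

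**Theorem 2** *Let $p>n\ge3$, and let $\Phi$ satisfy (1) with $\theta=0$.*

*(a) We have $\theta_*(X)>0$. Hence no sparse stationary rule is continuous.*

*(b) Suppose that $\Phi$ is a Bernstein function. Then, for almost every design with unit columns, no sparse stationary rule has continuous fitted values $X\hat b(y)$.*

**Remark 1** The theorem holds for all values of the tuning parameters, including those for which the univariate threshold operator is continuous. It concerns continuity on the whole sample space, and the proof uses responses at which $n$ variables are selected. It is consistent with the continuity on small submodels obtained by C.-H. Zhang (2010).

### 2.2 Examples

Let $\Phi_\rho$, $\rho\le1$, be the family of Z. Zhang (2013), which contains the KEP, LOG, LFR and EXP functions. Theorem 2 applies to every penalty $\lambda\Phi_\rho(\alpha s)/\alpha$. If we restore the drift, we obtain
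$$
\Phi(s)=\theta\lambda s+(1-\theta)\lambda\,\Phi_\rho(\alpha s)/\alpha .
$$
For small $\alpha$, this penalty has a continuous sparse stationary rule if and only if $\theta\ge\theta_*(X)$.

Now let $n$ be even, and let $x_1,\dots,x_{n+1}$ be the vertices of a regular simplex centered at the origin. Each facet of $\mathcal P$ omits one column and takes half of the others with each sign. The omitted column has $n/2$ coordinates equal to $1$ and $n/2$ equal to $-1$ in this basis. Hence
$$
\theta_*(X)=1-2/n .
$$
For this design, a continuous rule can remove at most a fraction $2/n$ of the bias of the lasso. The case $n=2$ shows that Theorem 2 needs $n\ge3$.

## 3 Sparse Estimation Beyond Penalty Functions

We now drop the objective function and weaken unbiasedness. We only ask that the error be small relative to the signal.

**Definition 3** *A locally bounded map $\hat b:\mathbb R^n\to\mathbb R^p$ is $k$-consistent if*
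$$
\|y-X\hat b(y)\|=o(\|y\|)\quad\text{as }\|y\|\to\infty, \tag{4}
$$
*and*
$$
\sup_{\|e\|\le1}\|\hat b(X\beta+e)-\beta\|=o(\|\beta\|)\quad\text{as }\|\beta\|\to\infty\text{ with }\|\beta\|_0\le k. \tag{5}
$$

Condition (4) holds whenever $\|X^T(y-X\hat b(y))\|_\infty$ is bounded. This includes every stationary rule, and orthogonal matching pursuit stopped at a fixed threshold. It also includes every iterate of the conjugate maximization algorithm of Z. Zhang (2013), which is a weighted lasso with bounded weights.

Without continuity, $k$-consistency is easy to obtain for $2k\le n$. Take the EXP or LFR penalty, scaled so that $\Phi(\infty)\ge1$, and let $\hat b$ be a global minimizer. Then $F(\hat b)\le n\Phi(\infty)$, which gives (4). At $y=X\beta+e$ we have
$$
F(\hat b)\le\tfrac12+k\Phi(\infty)<(k+1)\Phi(\infty).
$$
So the residual and all but $k$ coefficients are bounded. General position then gives (5).

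**Theorem 4** *There is an absolute constant $C$ with the following property. Let $X$ have independent $N(0,1/n)$ entries, where $p>n\ge L^3$ and $L=\log(ep/n)$. With probability at least $1-4e^{-n}$, there is $\gamma=\gamma(X)>0$ such that the following holds for all integers $0\le d\le n$ and*
$$
k\ \ge\ C\Big(d+\frac nL\Big)\frac{\log(2L)}{\log(2+dL/n)} . \tag{6}
$$
*For every $k$-consistent estimator $\hat b$ and all sufficiently large $t$, there is a response $y$ with $\|y\|\le t$ at which*
$$
\#\Big\{j:\ \limsup_{y'\to y}|\hat b_j(y')|\ge\gamma t\Big\}>n+d . \tag{7}
$$

Here and below, limits as $y'\to y$ allow $y'=y$.

If the estimator is continuous, (7) says that it selects more than $n+d$ variables at $y$. If it never selects more than $n$ variables, then (7) describes a jump. More than $d$ variables are excluded at $y$, and each of them receives a coefficient of order $t$ under some arbitrarily small change of the data. For best subset selection, and for the EXP and LFR estimators above, one can take $d$ proportional to $n$ once $p/n$ is large.

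Let $K(X,d)$ be the largest $k$ for which there is a continuous $k$-consistent estimator with $\|\hat b(y)\|_0\le n+d$ for all $y$.

**Corollary 5** *Under the assumptions of Theorem 4, there is an absolute constant $c_1>0$ such that, with probability at least $1-6e^{-c_1n}$, for all $0\le d\le n/2$,*
$$
\max\Big\{d,\Big\lfloor \frac{c_1n}{L}\Big\rfloor\Big\}\ \le\ K(X,d)\ \le\ C\Big(d+\frac nL\Big)\frac{\log(2L)}{\log(2+dL/n)} .
$$
*In particular, $K(X,0)\lesssim n\log(2L)/L$, and $K(X,d)\asymp d$ for $n/\sqrt L\le d\le n/2$.*

**Remark 2** Rescaling the columns changes only the value of $\gamma$. Both results therefore hold for standardized Gaussian designs as well.

## 4 Continuous Estimators: A View from Sign Patterns

The mechanism is easiest to see when $d=0$ and $X\hat b(y)=y$. A continuous estimator cannot admit a new variable while $n$ coefficients are nonzero. Once it uses a sign pattern with $n$ variables, it must keep that pattern on the whole cone generated by the corresponding signed columns. It therefore misses every sparse signal whose image lies in the interior of that cone.

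Every such cone turns out to contain the image of a sparse signal. For $d>0$ the sign pattern can change, so the signals must be chosen continuously over a $d$-dimensional family of patterns. Define
$$
D=\big\{c\in[-1,1]^p:\ \|c\|_0\le n+d,\ \ \#\{j:|c_j|=1\}\ge n\big\}. \tag{8}
$$
This is a finite union of cubes of dimension at most $d$. We write $\circ$ for the entrywise product.

**Proposition 6** *The constant $C$ can be chosen so that, for $X$ as in Theorem 4, the following holds with probability at least $1-4e^{-n}$. Suppose that $0\le d\le n$, that $k<n$, and that (6) holds. Then for every $y_0\in\mathbb R^n$ there are continuous maps $\psi:D\to[0,\infty)^p$ and $\beta:D\to\mathbb R^p$ such that*
$$
y_0+X\big(c\circ\psi(c)\big)=X\beta(c)\quad\text{and}\quad\|\beta(c)\|_0\le k\qquad\text{for all }c\in D .
$$

Theorem 4 follows from this proposition by a fixed-point argument.

**Remark 3** A complete simplicial fan with rays among the $\pm x_j$ defines a continuous estimator with $d=0$. Hence no such fan on Gaussian vectors contains the cones on all signed sets of $k$ columns, unless $k\lesssim n\log(2L)/L$. Linial and Novik (2006) proved the corresponding bound, without the factor $\log(2L)$, for all centrally symmetric polytopes. Pfeifle (2003) studied maximally neighborly centrally symmetric fans with few rays. The bound cannot follow from the combinatorics of spheres alone, since centrally symmetric $(n-1)$-spheres can be $\lfloor n/2\rfloor$-neighborly with arbitrarily many vertices (Novik and Zheng, 2020).

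## 5 Conclusion

We have shown that the criteria of Fan and Li are incompatible for penalized least squares on every standardized design in general position with $p>n\ge3$. We have also determined how much bias continuity requires. On Gaussian designs, no continuous estimator that fits large responses with at most $n$ variables can exceed the sparsity level of the lasso by more than an iterated logarithm.

We do not know whether this last factor is necessary, or whether the bound on $K(X,0)$ holds for every design in general position. Our results also do not quantify how often a random response falls near a jump.

## Appendix A. Several Auxiliary Results

### A.1 Signed Bases

We use the setting of Section 2. A *signed basis* is a matrix $Q=[q_1,\dots,q_n]$ with $q_l=\epsilon_lx_{j_l}$, where $\epsilon_l=\pm1$ and the indices $j_l$ are distinct. For $u\in(0,\infty)^n$, let $b^Q(u)$ have entry $\epsilon_lu_l$ in position $j_l$ and zeros elsewhere. We say that this vector has *pattern* $Q$. With $\Phi'$ applied entrywise, put
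$$
r_Q(u)=Q^{-T}\Phi'(u),\qquad \Gamma_Q(u)=Qu+r_Q(u).
$$
By (2), the vector $b^Q(u)$ can be stationary only for the response $\Gamma_Q(u)$.

Since $\Phi'$ is bounded and $X$ has rank $n$, there is $R<\infty$ such that $\|y-Xb\|\le R$ whenever $b$ is stationary for $y$. Let $H$ be the union of the hyperplanes spanned by $n-1$ columns. If $\operatorname{dist}(y,H)>R$, a sparse stationary rule has exactly $n$ nonzero entries at $y$.

**Lemma 7** *Let $\hat b$ be a sparse stationary rule, and let $\mathcal Q$ be a set of signed bases. Assume that*

*(i) $\hat b(y)$ has a pattern in $\mathcal Q$ for almost every $y$ with $\operatorname{dist}(y,H)>R$;*

*(ii) for each $Q\in\mathcal Q$ and almost every $u$, the vector $b^Q(u)$ is stationary for $\Gamma_Q(u)$.*

*Then $\mathcal P$ is simplicial, its facets are the members of $\mathcal Q$, and $\theta\ge\theta_*(X)$.*

**Proof** Let $Q\in\mathcal Q$, let $x$ be a signed column, and put $a=Q^{-1}x$. If $x=\pm q_l$, then (3) is trivial. Otherwise (ii) and continuity give $a^T\Phi'(u)\le\lambda$ for all $u\in(0,\infty)^n$. Let $u_l\to0$ where $a_l\ge0$, and let $u_l\to\infty$ where $a_l<0$. This gives (3), and so
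$$
\mathbf 1^Ta\le1-(1-\theta)\|a_-\|_1\le1 .
$$
If $\mathbf 1^Ta=1$, then $a\ge0$ and $x$ is a convex combination of the $q_l$. All these vectors have unit length, so $x$ is one of the $q_l$. Hence $Q$ is the vertex set of a facet.

Let $U$ be the union of the closed cones over the members of $\mathcal Q$. For $v\notin H$ and large $t$, (i) gives $\operatorname{dist}(tv,U)\le R+1$. Therefore $v\in U$, and so $U=\mathbb R^n$. Thus $\mathcal P$ has no other facets. ∎

### A.2 Gaussian Designs

Put $m=\lceil n/L\rceil$. Since $n\ge L^3$, we have $L^2\le m\le2n/L$. Singular values are listed in decreasing order.

We use two published facts on matrices with independent $N(0,1/n)$ entries.

- An $n\times4n$ matrix has $\mathbb E\sigma_1\le3$. A function of the matrix that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $\tau$ with probability at most $e^{-n\tau^2/2}$ (see Davidson and Szarek, 2001).
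- There is an absolute constant $C_0$ such that an $n\times n$ matrix satisfies $\Pr(\sigma_{n-i+1}\le\epsilon i/n)\le(C_0\epsilon)^{i^2}$ for $1\le i\le n/2$ and $\epsilon>0$ (Szarek, 1991).

**Lemma 8** *There are absolute constants $L_0$ and $c_0\in(0,1)$ such that, if $L\ge L_0$, the following hold with probability at least $1-4e^{-n}$.*

*(a) Every $n\times4n$ submatrix of $X$ has $\sigma_1\le4\sqrt L$ and $\sigma_m\le4$.*

*(b) Every $n\times n$ submatrix is invertible and has fewer than $2m$ singular values below $c_0/L$.*

*(c) For each integer $1\le\ell\le n$, the set $\{Xw:\|w\|_\infty\le1,\ \|w\|_1\le\ell\}$ contains the ball of radius $\ell/(2\sqrt m)$ about the origin.*

**Proof** We take $L_0$ large, so that in particular $p\ge4n$.

(a) The function $f_i=(\sigma_1^2+\dots+\sigma_i^2)^{1/2}$ is $1$-Lipschitz and has mean at most $3\sqrt i$. Hence $f_i\le3\sqrt i+\sqrt{10L}$, except with probability $e^{-5nL}$. There are at most $e^{4nL}$ submatrices. Apply this with $i=1$ and $i=m$, and use $\sigma_m\le f_m/\sqrt m$ and $m\ge10L$.

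(b) Apply Szarek's bound with $i=2m$ and $\epsilon=1/(eC_0)$. There are at most $e^{nL}$ submatrices, while $i^2\ge4n^2/L^2\ge4nL$.

(c) Let $N(v)$ be the sum of the $n$ largest numbers among the $|x_j^Tv|$. This is a norm, and (a) gives $N(v)\le4\sqrt{nL}\,\|v\|$.

For a fixed unit vector $v$, the number of indices with $|x_j^Tv|\ge\sqrt{L/n}$ is binomial. Its mean is at least $pe^{-2L/3}=ne^{L/3-1}\ge40n$. By the Chernoff bound, $N(v)\ge\sqrt{nL}$ except with probability $e^{-5n}$. A union bound over a $1/8$-net of size at most $17^n$ then gives $N(v)\ge\frac12\sqrt{nL}$ for all unit vectors.

The support function of the convex set in (c) is the sum of the $\ell$ largest $|x_j^Tv|$. For a unit vector this is at least $(\ell/n)N(v)\ge\ell/(2\sqrt m)$, which proves the inclusion.

The failure probabilities add up to at most $2e^{-nL}+e^{-3nL}+e^{-2n}\le4e^{-n}$. ∎

### A.3 Sparse Approximation in Families

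Call a map on the set $D$ in (8) *tame* if it is continuous and semialgebraic. We use the standard closure and dimension properties of semialgebraic sets (van den Dries, 1998). For a symmetric matrix $M$, let $M_+$ be its positive semidefinite part. The map $M\mapsto M_+$ is continuous and semialgebraic.

A vertex of $\{u\in[0,1]^q:Au=f\}$ has at most $\operatorname{rank}A$ fractional coordinates. This classical fact underlies the rounding method of Beck and Fiala (1981). The next lemma shows that rounding continuously over $D$ costs only $d$ further coordinates.

**Lemma 9** *Let $A(c)$ be a tame matrix with $q$ columns and rank at most $N$. Let $f(c)$ be tame, with $f(c)\in A(c)[0,1]^q$ for all $c\in D$. For every $\eta>0$ there is a tame map $u:D\to[0,1]^q$ such that, for all $c$, we have $\|A(c)u(c)-f(c)\|\le\eta$ and at most $d+N$ coordinates of $u(c)$ lie in $(0,1)$.*

**Proof** The set
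$$
W=\{A(c)^T(f(c)-A(c)u):\ c\in D,\ u\in[0,1]^q\}
$$
is compact and semialgebraic. For fixed $c$ its points lie in a subspace of dimension at most $N$, so $\dim W\le d+N$. For each set $I$ of $d+N+1$ coordinates, the projection $W_I$ is therefore a compact null set.

Choose $a\in\mathbb R^q$ with $\|a\|_1\le\eta^2/4$ and $a_I\notin W_I$ for all such $I$. Then choose $0<\tau\le\eta^2/(2q)$ smaller than each sup-norm distance from $a_I$ to $W_I$. Define
$$
u(c)=\operatorname*{argmin}_{u\in[0,1]^q}\Big\{\frac12\|A(c)u-f(c)\|^2+a^Tu+\frac\tau2\|u\|^2\Big\}.
$$
The minimizer is unique, so this map is tame. Comparison with an exact solution gives
$$
\tfrac12\|A(c)u(c)-f(c)\|^2\le\|a\|_1+\tau q/2\le\eta^2/2 .
$$
Put $w=A(c)^T(f(c)-A(c)u(c))\in W$. If $0<u_j(c)<1$, optimality gives $w_j=a_j+\tau u_j(c)$, so $|w_j-a_j|\le\tau$. By the choice of $\tau$, this holds for at most $d+N$ coordinates. ∎

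**Lemma 10** *Assume the conclusions of Lemma 8, and let $\ell$ be an integer with $d+m\le\ell\le n$. Let $r:D\to\mathbb R^n$ be tame with $\|r\|\le\rho$, where $\rho>0$. Let $\Pi:D\to\mathbb R^{n\times n}$ be tame with rank at most $2m$. For every $\epsilon>0$ there is a tame map $z:D\to\mathbb R^p$ such that, at every point of $D$,*
$$
\|z\|_0\le5\ell,\qquad \|r-Xz\|\le18\rho\sqrt{m/\ell},\qquad \|\Pi(r-Xz)\|\le\epsilon .
$$

**Proof** By scaling we may take $\rho=\ell/(2\sqrt m)$. Put $\bar X=[X,-X]$, and let $\eta\in(0,1/2)$ be small.

*First rounding.* By Lemma 8(c), each $r(c)$ equals $Xw$ with $\|w\|_\infty\le1$ and $\|w\|_1\le\ell$. Add a common nonnegative vector to both halves of $(w_+,w_-)$. In this way we obtain a point of $[0,1]^{2p}$ with coordinate sum $\ell$ that $\bar X$ maps to $r(c)$.

Apply Lemma 9 to the matrix obtained by stacking $\bar X$ and $\mathbf 1^T$. This gives a tame map $u:D\to[0,1]^{2p}$ with
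$$
\|\bar Xu-r\|\le\eta,\qquad \mathbf 1^Tu\le\ell+\eta,\qquad \|u\|_0\le\ell+d+n+1\le4n .
$$
Put $\omega_j=\min\{1,u_j/\eta\}$ and $Y=\bar X\operatorname{diag}(\omega)$. Then $(\mathbf 1-\omega)^Tu\le2p\eta$.

At each $c$ we have $YY^T\preceq2X_SX_S^T$ for some set $S$ of $4n$ columns. By Lemma 8(a), the tame matrix $B=(Y^TY-32I)_+$ has rank less than $m$.

*Second rounding.* Let $A$ be obtained by stacking
$$
\mathbf 1^T,\qquad(\mathbf 1-\omega)^T,\qquad B,\qquad\Pi\bar X .
$$
Its rank is at most $3m+1$. Lemma 9 with $f=Au$ gives a tame map $u'$ such that $\Delta=u'-u$ satisfies $\|A\Delta\|\le\eta$. Since $\mathbf 1^Tu'\le\ell+2\eta<\ell+1$, we have
$$
\|u'\|_0\le\ell+d+3m+1\le5\ell .
$$
Let $z$ be the first half of $u'$ minus its second half, so that $Xz=\bar Xu'$ and $\|z\|_0\le5\ell$.

*Error bounds.* We have $\|\Delta\|^2\le\|\Delta\|_1\le2\ell+3\eta$. Moreover,
$$
\|Y\Delta\|^2\le32\|\Delta\|^2+\Delta^TB\Delta\le32\|\Delta\|^2+\eta\|\Delta\|,
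$$
and
$$
\|(\bar X-Y)\Delta\|\le\max_j\|x_j\|\;(\mathbf 1-\omega)^T(u+u')\le(4p+1)\eta\max_j\|x_j\| .
$$
Hence $\|r-Xz\|\le8\sqrt\ell+o(1)$ as $\eta\to0$, uniformly on $D$. For small $\eta$ this is at most $9\sqrt\ell=18\rho\sqrt{m/\ell}$. Finally, $\|\Pi(r-Xz)\|\le\eta(1+\max_D\|\Pi\|)$, which is at most $\epsilon$ for small $\eta$. ∎

## Appendix B. The Proof of Theorem 1

(a) Let $\mathcal Q$ be the set of signed bases that occur as patterns of $\hat b$. Fix $Q\in\mathcal Q$, and let $V$ be the set of responses with pattern $Q$. Since $\hat b$ is continuous and has at most $n$ nonzero entries, $V$ is open.

On $V$, write $\hat b(y)=b^Q(u(y))$. The map $y\mapsto u(y)$ is continuous, and it is injective because $\Gamma_Q(u(y))=y$. By invariance of domain, its image is open. This image equals
$$
\{u\in(0,\infty)^n:\ \hat b(\Gamma_Q(u))=b^Q(u)\},
$$
which is also closed in $(0,\infty)^n$. It is therefore the whole orthant. Lemma 7 now gives $\theta\ge\theta_*(X)$.

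Every pattern is a facet, so $\hat b(y')=\mathrm{BP}(X\hat b(y'))$ whenever $\operatorname{dist}(y',H)>R$. The residual is bounded and $\mathrm{BP}$ is Lipschitz. Hence $\hat b-\mathrm{BP}$ is bounded on the set of these responses.

Finitely many slabs of fixed width cannot cover a large ball. Thus there is $R'$ such that every $y$ lies within distance $R'$ of a response $y'$ as above. On the segment $[y,y']$, each value of $\hat b$ is supported in some set $S$ of $n$ indices, and its image under $X$ is within $R+R'$ of $y$. So it lies within a constant $R''$ of the solution of $Xb=y$ supported in $S$.

The image of the segment under $\hat b$ is connected, and it is covered by $\binom pn$ balls of radius $R''$. Therefore $\|\hat b(y)-\hat b(y')\|\le2R''\binom pn$. It follows that $\hat b-\mathrm{BP}$ is bounded on $\mathbb R^n$.

(b) Since $\theta_*(X)\le\theta<1$, the polytope is simplicial. Define
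$$
G(\mu)=\frac14\|\mu\|^2+\sum_j\Phi(|\mathrm{BP}_j(\mu)|).
$$
On the cone over a facet $Q$, write $\mu=Qu$ with $u\ge0$. There $G$ is convex, by the Lipschitz bound on $\Phi'$, and its gradient is $\mu/2+r_Q(u)$. By (3) and $\theta\lambda\le\Phi'\le\lambda$, we have
$$
x^Tr_Q(u)\le\lambda\quad\text{for every signed column }x. \tag{9}
$$

Let $Q'$ be an adjacent facet with new vertex $q'$. On the common wall of the two cones, $r_{Q'}-r_Q$ is orthogonal to the shared vertices. Its inner product with $q'$ is $\lambda-q'^Tr_Q\ge0$. Hence the derivative of $G$ along a line does not decrease when the line crosses the wall. So $G$ is convex on every generic line, and by continuity it is convex.

The function $G(\mu)+\frac14\|\mu\|^2-y^T\mu$ is strongly convex. Its minimizer $\hat\mu(y)$ is unique and continuous in $y$. Put $\hat b(y)=\mathrm{BP}(\hat\mu(y))$.

The subdifferential of $G$ is the convex hull of the limits of its gradients (Rockafellar, 1970, Theorem 25.6). Thus $y-\hat\mu$ is a convex combination of the vectors $r_Q(Q^{-1}\hat\mu)$, over the facets whose cones contain $\hat\mu$. By (9), each of these vectors satisfies the conditions on $r$ in (2) for $b=\hat b(y)$. So does their convex combination. ∎

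## Appendix C. The Proof of Theorem 2

(a) Suppose that $\theta_*(X)=0$. Then $\mathcal P$ is simplicial. Applying (3) to $x$ and $-x$ gives
$$
\|(Q^{-1}x)_+\|_1\le1,\qquad\|(Q^{-1}x)_-\|_1\le1 \tag{10}
$$
for every facet $Q$ and signed column $x$.

Fix a facet $Q=[q_1,\dots,q_n]$. Let $Q_l$ be the adjacent facet in which $q_l$ is replaced by $q_l'=\sum_ia_{li}q_i$. The two cones lie on opposite sides of their common wall, so $a_{ll}<0$. In the basis $Q_l$, the vector $q_l$ has coefficient $1/a_{ll}$ on $q_l'$. Applying (10) in both bases gives $a_{ll}=-1$. It follows that
$$
a_{li}\ge0\quad(i\ne l),\qquad\sum_{i\ne l}a_{li}\le1 .
$$
If $a_{li}=1$, then $q_l'=q_i-q_l$. This contradicts general position, because $n\ge3$. Thus $a_{li}<1$.

For $i\ne l$, expand $q_i'$ in the basis $Q_l$. Its coefficient on $q_l'$ is $-a_{il}$, and its coefficient on $q_i$ is $a_{il}a_{li}-1$. By (10),
$$
a_{il}+1-a_{il}a_{li}\le1,
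$$
so $a_{il}=0$. Hence $q_i'=-q_i$ for every facet and every $i$.

The adjacency graph of the facets is connected, so $\mathcal P$ has only $2n$ vertices. But the $2p$ signed columns are distinct unit vectors, and all of them are vertices. This contradicts $p>n$. The second assertion follows from Theorem 1(a).

(b) Here $\Phi'$ is a diffeomorphism from $(0,\infty)$ onto $(0,\lambda)$. Put $\kappa(t)=\operatorname{sgn}(t)(\Phi')^{-1}(|t|)$ for $0<|t|<\lambda$. By (2), a stationary point with residual $r$ has $b_j=\kappa(x_j^Tr)$ on its support.

Call $u\in(0,\infty)^n$ *ambiguous* for $Q$ if
$$
Qu=\sum_{j\in S}\kappa\big(x_j^Tr_Q(u)\big)x_j \tag{11}
$$
for some set $S$ that contains an index $i$ not used by $Q$, with all terms defined. If $u$ is not ambiguous, then any stationary point for $\Gamma_Q(u)$ with fitted value $Qu$ equals $b^Q(u)$.

Fix a segment $[u_0,u_1]$ in the orthant, the indices and signs of $Q$, the set $S$, the index $i$, and all columns except $x_i$. Equation (11) makes $x_i$ parallel to the nonzero vector
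$$
Qu-\sum_{j\in S\setminus\{i\}}\kappa\big(x_j^Tr_Q(u)\big)x_j .
$$
This vector does not depend on $x_i$, and it is smooth in $u$ where it is defined. As $u$ runs over the segment, its directions form a null set of the unit sphere, since $n\ge3$.

The set of triples $(X,u_0,u_1)$ for which the segment contains an ambiguous point is $\sigma$-compact, so Fubini's theorem applies. For almost every $X$ and every $Q$, almost every segment therefore contains no ambiguous point.

Fix such a design, and suppose that a sparse stationary rule has continuous fitted values $\hat\mu=X\hat b$. The set
$$
O_Q=\{u\in(0,\infty)^n:\ \hat\mu(\Gamma_Q(u))=Qu\}
$$
is closed in the orthant. We claim that every unambiguous $u\in O_Q$ is an interior point of it.

Put $y=\Gamma_Q(u)$. By general position, $\hat b$ is locally bounded. Each limit point of $\hat b(y')$ as $y'\to y$ is stationary for $y$ and has fitted value $Qu$, so it equals $b^Q(u)$. Thus $\hat b$ has pattern $Q$ near $y$. There the map $y'\mapsto Q^{-1}\hat\mu(y')$ is continuous and injective, and it takes values in $O_Q$. Invariance of domain proves the claim.

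Let $\mathcal Q$ consist of those $Q$ for which $O_Q$ has positive measure. For $Q\in\mathcal Q$, choose $u_0\in O_Q$ such that $[u_0,u_1]$ has no ambiguous point for almost every $u_1$. By the claim and connectedness, each such segment lies in $O_Q$. This gives condition (ii) of Lemma 7.

If $Q\notin\mathcal Q$, the responses with pattern $Q$ lie in $\Gamma_Q(O_Q)$. This is a null set, because $\Gamma_Q$ is smooth. So condition (i) also holds. Lemma 7 gives $\theta_*(X)=0$, which contradicts part (a). ∎

## Appendix D. The Proof of Proposition 6

For $d\le n$, the ratio of logarithms in (6) is at least $1/2$. Thus $k<n$ implies $d+n/L<2n/C$. For a large constant $C$, it follows that $L\ge L_0$ and
$$
\ell:=18^2(d+2m)\le n .
$$
We work on the event of Lemma 8.

Put $Z=X\operatorname{diag}(c)$ and $s=c_0/L$. At each $c\in D$ we have $ZZ^T\succeq X_SX_S^T$ for some set $S$ of $n$ columns. By Lemma 8(b), $ZZ^T$ is invertible and the tame matrix
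$$
\Pi=\big((ZZ^T)^{-1}-s^{-2}I\big)_+
$$
has rank less than $2m$.

Let $M=1+\|y_0\|$ and $r_0(c)=y_0/M+Xc$. By Lemma 8(a),
$$
\|r_0\|\le1+4\sqrt{2nL}\le7\sqrt{nL} .
$$
Apply Lemma 10 repeatedly. This gives tame maps $z_1,\dots,z_T$, each with at most $5\ell$ nonzero entries, and residuals $r_i=r_{i-1}-Xz_i$. Each step multiplies the bound on the residual by $18\sqrt{m/\ell}=(2+d/m)^{-1/2}$. Take
$$
T=\left\lceil\frac{\log(98L^4/c_0^2)}{\log(2+d/m)}\right\rceil .
$$
Since $m\ge n/L$, we obtain $\|r_T\|^2\le s^2m/2$. In the last step, choose $\epsilon$ so small that $\|r_T\|\,\|\Pi r_T\|\le m/2$.

The vector $\zeta=Z^T(ZZ^T)^{-1}r_T$ is continuous in $c$. It satisfies $X(c\circ\zeta)=r_T$ and
$$
\|\zeta\|^2=r_T^T(ZZ^T)^{-1}r_T\le s^{-2}\|r_T\|^2+r_T^T\Pi r_T\le m .
$$
So at most $m$ entries of $\zeta$ exceed $1$. By construction,
$$
y_0/M+X\big(c\circ(\mathbf 1-\zeta)\big)=X(z_1+\dots+z_T).
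$$
The required identity therefore holds with
$$
\psi=M(\mathbf 1-\zeta)_+,\qquad\beta=M\big(z_1+\dots+z_T+c\circ(\zeta-\mathbf 1)_+\big).
$$

We have $\|\beta\|_0\le5\ell T+m$ and $\ell\le1296(d+n/L)$. Also,
$$
2+d/m\ge2+dL/(2n)\ge\sqrt{2+dL/n},
$$
so $T\lesssim\log(2L)/\log(2+dL/n)$. Hence $\|\beta\|_0\le k$ if the constant in (6) is large enough. ∎

## Appendix E. The Proof of Theorem 4

If $k\ge n$, two distinct $k$-sparse vectors have the same image under $X$, and no $k$-consistent estimator exists. We therefore assume $k<n$ and work on the event of Proposition 6.

Let $H$ again be the union of the hyperplanes spanned by $n-1$ columns. Choose $y_0$ with $\operatorname{dist}(y_0,H)>1+\sum_j\|x_j\|$. Then
$$
\|Xg-y_0\|\le1\quad\Longrightarrow\quad\#\{j:|g_j|\ge1\}\ge n. \tag{12}
$$
Take $\psi$ and $\beta$ from Proposition 6. By the Tietze theorem, $\psi$ extends to a continuous nonnegative map on $[-1,1]^p$. For $g\in\mathbb R^p$, define
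$$
\chi_j(g)=\operatorname{sgn}(g_j)\min\{1,(2|g_j|-1)_+\},\qquad h(g)=\chi(g)\circ\psi(\chi(g)),\qquad v(g)=y_0+Xh(g).
$$
These maps are continuous and bounded, and $g_jh_j(g)\ge0$ for all $j$. Let $B\ge1$ bound both $\|v\|$ and $\|\beta\|$. None of these objects depends on the estimator.

Let $\hat b$ be $k$-consistent. By (4), (5) and local boundedness, all sufficiently large $t$ satisfy
$$
\sup_{\|y\|\le Bt+1}\|y-X\hat b(y)\|\le t,\qquad
\sup_{\substack{\|\beta'\|_0\le k,\ \|\beta'\|\le Bt\\ \|e\|\le1}}\|\hat b(X\beta'+e)-\beta'\|\le\frac t2 . \tag{13}
$$
Fix such a $t$. Let $\mathcal B(v)$ be the convex hull of the limit points of $\hat b(y')/t$ as $y'\to tv$. These sets are nonempty, compact and convex, and they are uniformly bounded for $\|v\|\le B$. By local boundedness and Carathéodory's theorem, the correspondence $\mathcal B$ has a closed graph.

Kakutani's fixed-point theorem now applies to $g\mapsto\mathcal B(v(g))-h(g)$ on a large ball. It gives a point $g$ with
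$$
b:=g+h(g)\in\mathcal B(v(g)).
$$
The first bound in (13) passes to limits and convex combinations. Hence
$$
\|Xg-y_0\|=\|Xb-v(g)\|\le1 .
$$
By (12), at least $n$ entries of $g$ have modulus at least $1$. The same is true of $b$, because $|b_j|\ge|g_j|$ for all $j$.

Put $y=tv(g)$, and suppose that at most $n+d$ indices satisfy $\limsup_{y'\to y}|\hat b_j(y')|\ge t/2$. Every other index has $|g_j|\le|b_j|<1/2$, and so $\chi_j(g)=0$. Therefore $c=\chi(g)$ belongs to $D$. Proposition 6 then gives $v(g)=X\beta(c)$ with $\|\beta(c)\|_0\le k$.

The second bound in (13) now implies $\|b-\beta(c)\|\le1/2$. This is impossible, since $b$ has at least $n>k$ entries of modulus at least $1$.

Thus more than $n+d$ indices have upper limit at least $t/2$ at a response with $\|y\|\le Bt$. Renaming $Bt$ as $t$ gives (7) with $\gamma=1/(2B)$. Finally, we take the least such $\gamma$ over the finitely many pairs $(d,k)$ with $k<n$. ∎

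## Appendix F. The Proof of Corollary 5

A continuous estimator with at most $n+d$ nonzero entries cannot satisfy (7). This proves the upper bound.

Almost surely $\mathcal P$ is simplicial. Then $\mathrm{BP}$ is Lipschitz, interpolates the data, and has at most $n$ nonzero entries. With probability at least $1-2e^{-c_1n}$, it recovers every vector with at most $c_1n/L$ nonzero entries (Candès and Tao, 2005; Baraniuk et al., 2008). We may take $c_1\le1$. Hence $K(X,d)\ge\lfloor c_1n/L\rfloor$.

Now let $2d\le n$. By general position, the map $X\beta\mapsto\beta$ is well defined and Lipschitz on the images of $d$-sparse vectors. Extend it coordinatewise to a Lipschitz map $E:\mathbb R^n\to\mathbb R^p$.

Let $\pi(b)$ be obtained by soft thresholding $b$ at its $(d+1)$th largest modulus. The map $\pi$ is Lipschitz, has $d$-sparse values, and fixes every $d$-sparse vector. Put
$$
\hat b(y)=\pi(E(y))+\mathrm{BP}\big(y-X\pi(E(y))\big).
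$$
This estimator is Lipschitz, interpolates the data, and has at most $n+d$ nonzero entries. It returns $\beta$ at $y=X\beta$ whenever $\|\beta\|_0\le d$. It is therefore $d$-consistent, and $K(X,d)\ge d$. ∎
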